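# Adapting to Mixing Time and Distance to the Optimum in Stochastic Optimization with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex stochastic optimization from $T$ consecutive states of a Markov chain with unknown mixing time $\tau$. For gradients bounded by $G$ on a domain of diameter $D$, Dorfman and Levy (2022) obtained expected error $\tilde O(GD\sqrt{\tau/T})$. With the same assumptions and prior knowledge, we obtain error $O(GR\varepsilon+GD\varepsilon^2)$ with probability $1-\delta$. Here $\varepsilon=\sqrt{\tau\ln(T/\delta)/T}$, and $R\le D$ is the unknown distance from the initial point to a solution. For $\delta\le1/T$, both terms are optimal up to constants. We also show that **(i)** restarts give faster rates under unknown growth conditions, and **(ii)** when $G$ is known, the diameter term can be removed for $\tau$ up to order $\sqrt{T/\ln(T/\delta)}$, and no further unless $\tau$ is known too. The method selects among interleaved AdaGrad runs using a quantile of batch means.

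## 1. Introduction

Many learning tasks reduce to the problem
$$\min_{w\in\mathcal K}F(w):=\mathbb E_{z\sim\mu}[f(w;z)],\tag{1}$$
where the distribution $\mu$ is accessible only through data. In control and reinforcement learning, the data often form one trajectory $z_1,\dots,z_T$ of a Markov chain with stationary distribution $\mu$. Such a trajectory is worth roughly $T/\tau$ independent samples, where $\tau$ is the mixing time. The learner seldom knows $\tau$.

For convex $F$, Dorfman and Levy (2022, Theorem 3.3) showed that their algorithm MAG has expected error $\tilde O(GD\sqrt{\tau/T})$ given only the diameter $D$. This is optimal up to logarithms in the worst case. However, the diameter is often a conservative bound on the location of the solution. The guarantee degrades linearly with this bound, and it gains nothing from a good initial point or from curvature.

In this work we move the diameter to a lower-order term. Let $R$ be the distance from the initial point to the set of minimizers, and put
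$$\varepsilon:=\sqrt{\frac{\tau\ln(T/\delta)}{T}}.\tag{2}$$
Our algorithm is not given $\tau$, $G$ or $R$. With probability $1-\delta$, its output satisfies
$$F(\hat w)-\min_{\mathcal K}F=O\big(GR\,\varepsilon+GD\,\varepsilon^2\big).$$
This implies the theorem of Dorfman and Levy with fewer logarithms. When $R$ is small, it improves their bound by a factor of up to $\sqrt{T/\tau}$. To our knowledge, it is the first guarantee for this problem that adapts to both the mixing time and the distance with the optimal dependence on each.

**Table 1.** Expected error from $T$ samples. The logarithms for MAG are read off from its proof.

| Method | Oblivious to $\tau$ | Gradients per sample | Convergence rate |
|---|---|---|---|
| EMD (Duchi et al., 2012) | no | 1 | $\tilde O(GD\sqrt{\tau/T})$ |
| MAG (Dorfman and Levy, 2022) | yes | 1 | $O(GD\sqrt{\tau/T}\,\ln^2T)$ |
| QUAG (this work) | yes | $O(\ln^2T)$ | $O\big(GR\sqrt{\tau\ln T/T}+GD\,\tau\ln T/T\big)$ |
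| QUAG (this work) | yes | at most 1 | the same, with $\tau+\ln^2T$ in place of $\tau$ |

We complement this bound in two ways. **(i)** A restarted version has error governed by a local modulus of the objective, which gives fast rates under growth conditions with unknown exponent and constant. **(ii)** We prove matching lower bounds for both terms. They show that ignorance of the mixing time has a real cost once the distance is also unknown: a learner who knows $G$ and $\tau$ can avoid the term $GD\varepsilon^2$, while a learner who knows only $G$ cannot avoid it for large $\tau$.

The main technical step is to validate a candidate solution without estimating $\tau$. We use a high quantile of batch means. Up to logarithms, it may overestimate a stationary mean by order $\sqrt{\tau/T}$, but it underestimates it by at most order $\tau/T$. We call the resulting method *QUantile-validated AdaGrad (QUAG)*.

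### 1.1. Related Work

With Markovian data, a stochastic gradient is biased given the current iterate. Ergodic Mirror Descent (EMD; Duchi et al., 2012) controls this bias through a step size that depends on $\tau$. Alternatively, one can discard samples or distribute them among parallel runs (Nagaraj et al., 2020). We use both of the latter devices.

MAG avoids tuning to $\tau$ by combining multi-level Monte Carlo estimation with AdaGrad. Beznosikov et al. (2023) and Solodkin et al. (2024) sharpened the variance bound for this estimator, which lowers the factor $\ln^2T$ in Table 1 to $\ln T$. They also developed accelerated and non-Euclidean methods tuned with $\tau$. Kim and Lee (2023) extended the approach to stochastic constraints. Other recent results exploit additional structure, such as the Polyak–Łojasiewicz condition (Sarkar et al., 2026) or linear TD updates (Lee and Orabona, 2026).

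Adaptation to the distance is well studied for independent data (McMahan and Orabona, 2014; Cutkosky, 2019; Carmon and Hinder, 2022). The closest method to ours is the reliable model selection of Lawrence et al. (2025). We take from them the plan of running AdaGrad on a grid of radii and comparing confidence bounds relative to the initial point. Their confidence widths require independent samples and an upper bound on $G$. The usual Markovian counterparts (Paulin, 2015) require a bound on the mixing time.

Our replacement for these widths uses order statistics of batch estimates, as in the HulC method (Kuchibhotla et al., 2024). Its analysis needs a Markov chain version of a small-deviation inequality in the spirit of Feige (2006), which we prove by the fourth moment method (He et al., 2010).

Finally, our restarts follow Juditsky and Nesterov (2014) and Hazan and Kale (2014), and our modulus is modeled on that of Zhu et al. (2016). Our lower bounds combine the biased-coin and rare-event constructions of Carmon and Hinder (2024) with chains that repeat their state, as in Duchi et al. (2012).

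## 2. Background

### 2.1. Markov Chains and Mixing Time

The data form an ergodic, time-homogeneous chain on a finite set $\Omega$, with kernel $P$, stationary distribution $\mu$ and arbitrary initial distribution. Its mixing time is
$$\tau:=\min\{t\ge1:\max_z\mathrm{TV}(P^t(z,\cdot),\mu)\le1/4\}.$$
For an integer $\theta\ge1$, call a chain *$\theta$-mixing* if
$$\max_{z,z'}\mathrm{TV}\big(P^t(z,\cdot),P^t(z',\cdot)\big)\le2^{-\lfloor t/\theta\rfloor}\quad\text{for all }t\ge0.$$
The left side is submultiplicative in $t$ and is at most $1/2$ at $t=\tau$ (Levin and Peres, 2017, Section 4.4). Hence the data are $\tau$-mixing, and keeping every $p$-th sample gives a $\lceil\tau/p\rceil$-mixing chain.

Write $\operatorname{osc}h=\max h-\min h$. For a $\theta$-mixing chain and any $h:\Omega\to\mathbb R$,
$$\max_z|P^th(z)-\mu(h)|\le\operatorname{osc}(P^th)\le2^{-\lfloor t/\theta\rfloor}\operatorname{osc}h.\tag{3}$$

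### 2.2. Notations and Assumptions

The set $\mathcal K\subseteq\mathbb R^d$ is closed and convex, the norm is Euclidean, and $w_1\in\mathcal K$ is the initial point. The objective $F$ is convex, and $\nabla F(w):=\mathbb E_\mu\nabla f(w;z)$ is a subgradient of $F$ at $w$. We do not need smoothness, or convexity of the individual losses.

**Assumption 2.1 (Bounded gradients).** $\|\nabla f(w;z)\|\le G$ for all $w\in\mathcal K$ and $z\in\Omega$.

**Assumption 2.2 (Bounded domain).** $\mathcal K$ has diameter at most $D$.

Let $\mathcal K_r=\{w\in\mathcal K:\|w-w_1\|\le r\}$, and let $G_r\le G$ be the supremum of $\|\nabla f\|$ over $\mathcal K_r\times\Omega$. Then $F$ is $G_r$-Lipschitz on $\mathcal K_r$. Under both assumptions, $F^*$ denotes the minimum of $F$, $W^*$ the set of minimizers, and $R=\operatorname{dist}(w_1,W^*)$. We write $a_+=\max\{a,0\}$.

## 3. QUAG: Combining Quantile Validation with AdaGrad

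QUAG trains one candidate for each pair of a radius and a batch size, and then selects among the candidates. Its inputs are $w_1$, a budget $T\ge2$, a confidence parameter $\delta\in(0,1)$, a search radius $D>0$, integers $I\ge0$ and $p\ge1$, and a penalty $\lambda\ge0$. Define
$$\mathcal R=\{2^{-i}D:i=0,\dots,I\},\qquad \mathcal B=\{2^j:j=0,\dots,\lfloor\log_2T\rfloor\},\qquad m=|\mathcal R||\mathcal B|,$$
$$\ell=\lceil\ln(3mT/\delta)\rceil,\qquad N=\lfloor T/(2p)\rfloor,\qquad n=\lfloor N/(432\ell)\rfloor.$$

Assign each pair $(r,b)\in\mathcal R\times\mathcal B$ an offset $c\in\{1,\dots,p\}$, as evenly as possible. The pair reads the *stream* $y_j=z_{c+(j-1)p}$ for $j=1,\dots,2N$. The first half of the stream is used for training and the second for validation. Each sample belongs to at most $\lceil m/p\rceil$ streams, and each stream is $\theta$-mixing with $\theta=\lceil\tau/p\rceil$. The next two lemmas assume $n\ge1$.

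**Quantile Validation:** Let $x\in\mathcal K_r$ be computed from the first half of a stream. Take $432\ell$ consecutive batches of length $n$ from the second half. Each batch estimates $F(x)-F(w_1)$ by integrating gradients along the segment from $w_1$ to $x$:
$$A_a=\frac1n\sum_{i=1}^n\nabla f\big(x^{(i)};y_{N+(a-1)n+i}\big)^\top(x-w_1),\qquad x^{(i)}=w_1+\frac in(x-w_1).\tag{4}$$
The *score* $U$ of $x$ is the $6\ell$-th largest of $A_1,\dots,A_{432\ell}$.

**Lemma 3.1.** *Let $\Delta=F(x)-F(w_1)$ and $H=G_r\|x-w_1\|$. With probability at least $1-2e^{-\ell}$,*
$$\Delta-44H\,\frac{\theta}{n}\;\le\;U\;\le\;\Delta+176H\sqrt{\frac{\theta}{n}}.$$

*Proof.* Condition on the first half of the stream. Let $\phi_i=\nabla F(x^{(i)})^\top(x-w_1)/n$ and $\Phi=\sum_{i=1}^n\phi_i$. Convexity gives $\phi_i\ge F(x^{(i)})-F(x^{(i-1)})$ for all $i$, and $\phi_i\le F(x^{(i+1)})-F(x^{(i)})$ for $i<n$. Also, $\phi_n\le H/n$ and $F(w_1)-F(x^{(1)})\le H/n$. Summing,
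$$\Delta\le\Phi\le\Delta+2H/n.$$
Given all samples preceding batch $a$, the variable $n(A_a-\Phi)$ is a centered Markovian sum of the form studied in Appendix A.

*Lower bound.* By Lemma A.2, each event $\{A_a\ge\Delta-44H\theta/n\}$ has conditional probability at least $1/36$. The number of these events therefore stochastically dominates a binomial variable of mean $12\ell$. By the Chernoff bound, it is below $6\ell$ with probability at most $e^{-3\ell/2}$.

*Upper bound.* If $n<\theta$, it follows from $|A_a|\le H$ and $|\Delta|\le H$. Otherwise $\lceil n/\theta\rceil\le2n/\theta$. By Lemma A.1 and Chebyshev's inequality, with conditional probability at least $1-1/144$,
$$A_a\le\Delta+\frac{2H}n+\frac{4H\theta}n+120\sqrt2\,H\sqrt{\frac\theta n}\le\Delta+176H\sqrt{\frac\theta n}.$$
The number of violations is stochastically dominated by a binomial variable of mean $3\ell$. It reaches $6\ell$ with probability at most $e^{-\ell}$. ∎

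**Candidate Solutions:** The pair $(r,b)$ performs $L=\lfloor N/(2b)\rfloor$ rounds of AdaGrad-Norm on $\mathcal K_r$, starting from $x_1=w_1$. Each round skips $b$ samples and averages the gradients of the next $b$:
$$g_t=\frac1b\sum_{i=1}^b\nabla f(x_t;y_{(2t-1)b+i}),\qquad x_{t+1}=\Pi_{\mathcal K_r}\Bigg(x_t-\frac{\sqrt2\,r\,g_t}{\sqrt{\sum_{k\le t}\|g_k\|^2}}\Bigg).\tag{5}$$
We interpret $0/0$ as $0$. The candidate is $x_{r,b}=\frac1L\sum_{t\le L}x_t$, or $w_1$ if $L=0$.

**Lemma 3.2.** *For each $r\in\mathcal R$ there is a deterministic $b\in\mathcal B$ such that, with probability at least $1-e^{-\ell}$,*
$$F(x_{r,b})-\min_{\mathcal K_r}F\le136\,G_r\,r\sqrt{\theta\ell/N}.$$

This lemma and the following theorem are proved in Appendix B.

> **Algorithm 1: QUAG**
>
> **Input:** $w_1,T,\delta,D,I,p,\lambda$.
>
> 1. If $n=0$, return $w_1$.
> 2. For every $(r,b)\in\mathcal R\times\mathcal B$, compute $x_{r,b}$ by (5) and its score $U_{r,b}$ by (4).
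> 3. Return a candidate $\hat w$ that minimizes $U_{r,b}+\lambda\|x_{r,b}-w_1\|$.

**Theorem 3.3.** *Let $F$ be convex, let Assumption 2.1 hold, and put $\varepsilon_p=\sqrt{(\tau+p)\ell/T}$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, simultaneously for all $r\in\mathcal R$,*
$$F(\hat w)-\min_{\mathcal K_r}F\le\big(C_0G_r\varepsilon_p+\lambda\big)\,r+\big(C_0G\varepsilon_p^2-\lambda\big)_+D.$$

*Proof Sketch.* One candidate of radius $r$ is within $O(G_rr\varepsilon_p)$ of the minimum over $\mathcal K_r$, and its score is too high by at most the same order. The selected candidate may lie much farther away. However, its score is too low by only $O(G\varepsilon_p^2)$ per unit of distance, and the penalty offsets $\lambda$ of this amount.

The case $\lambda=0$ gives the announced improvement.

**Corollary 3.4.** *Let Assumptions 2.1 and 2.2 hold, and take $\lambda=0$, $I=\lceil\log_2T\rceil$ and $p=1$. There is an absolute constant $C_1\ge1$ such that, with probability at least $1-\delta$,*
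$$F(\hat w)-F(u)\le C_1\big(G\|u-w_1\|\,\varepsilon+GD\,\varepsilon^2\big)\quad\text{for all }u\in\mathcal K.\tag{6}$$
*For $\delta=1/T$,*
$$\mathbb E[F(\hat w)]-F^*=O\Big(GR\sqrt{\frac{\tau\ln T}T}+\frac{GD\,\tau\ln T}T\Big).\tag{7}$$
*With $p=m$, the algorithm evaluates at most one gradient per sample, and both bounds hold with $\tau+\ln^2T$ in place of $\tau$.*

*Proof.* Here $m=O(\ln^2T)$ and $\ell=O(\ln(T/\delta))$. Apply Theorem 3.3 with the smallest $r\in\mathcal R$ satisfying $r\ge\|u-w_1\|$. Then $r\le2\|u-w_1\|+D/T$, and $D/T\le D\varepsilon_p$. For (7), the failure event contributes at most $GD/T$. ∎

The error never exceeds $GD$, so (7) implies the bound $O(GD\sqrt{\tau\ln T/T})$ for every $\tau$.

If $G$ is known, a positive penalty removes the second term for moderately slow chains. The domain may then be unbounded.

**Corollary 3.5.** *Let Assumption 2.1 hold. Fix $r_0>0$, and take $D=2^Ir_0$ and $\lambda=G\sqrt{\ell/T}$. If $\tau+p\le\sqrt{T/\ell}/C_0$, then with probability at least $1-\delta$,*
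$$F(\hat w)-F(u)\le(C_0+1)\,G\,(2\|u-w_1\|+r_0)\,\varepsilon_p\quad\text{for all }u\in\mathcal K_D.$$

*Proof.* We have $C_0G\varepsilon_p^2\le\lambda\le G\varepsilon_p$. Choose $r$ as in the previous proof. ∎

For $p=1$, the search radius enters this bound only through an additive term of order $\ln\ln(D/r_0)$ in $\ell$.

## 4. Extension to Problems with Unknown Growth

Inequality (6) rewards a good initial point, so it can be iterated. Assumptions 2.1 and 2.2 hold throughout this section.

Call $v\in\mathcal K$ *$s$-flat* if there is a vector $g$ with $\|g\|\le s$ such that $F(w)\ge F(v)+g^\top(w-v)$ for all $w\in\mathcal K$. Define the modulus
$$\omega_F(s):=s\cdot\max\{\operatorname{dist}(v,W^*):v\text{ is }s\text{-flat}\}\le sD.$$
The maximum exists because the $s$-flat points form a nonempty compact set.

**Lemma 4.1.** *For all $x\in\mathcal K$ and $s>0$, we have $s\operatorname{dist}(x,W^*)\le F(x)-F^*+\omega_F(s)$.*

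*Proof.* Let $v$ minimize $F(\cdot)+s\|\cdot-x\|$ over $\mathcal K$. By the subdifferential sum rule, $v$ is $s$-flat. Comparing $v$ with $x$ gives $s\|v-x\|\le F(x)-F^*$. The triangle inequality completes the proof. ∎

Let $S=\lceil\log_2T\rceil$. A *stage of type $k$* runs QUAG from the current point on the next $T_k=\lfloor T/(2k^2)\rfloor$ samples. It uses the settings of Corollary 3.4 for that budget, with $p=1$ and confidence parameter $\delta/(S+1)$. If $T_k<2$, it keeps the current point. *Restarted QUAG* runs one stage of type $2$, followed by stages of types $S,S-1,\dots,1$. It uses at most $(1/8+\pi^2/12)T<T$ samples.

**Theorem 4.2.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the output of restarted QUAG satisfies both*
$$F(\hat w)-F^*\le\sum_{k=1}^S2^{-k}\,\omega_F(CkG\varepsilon)+CGD\varepsilon^2$$
*and $F(\hat w)-F^*\le CGR\varepsilon+CS^3GD\varepsilon^2$.*

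*Proof.* Put $s_k=6C_1kG\varepsilon$ and $\beta_k=8C_1k^2GD\varepsilon^2$. We claim that a stage of type $k$ that moves from $x$ to $x^+$ satisfies
$$F(x^+)-F(u)\le\tfrac12s_k\|u-x\|+\beta_k\quad\text{for all }u\in\mathcal K,\tag{8}$$
with conditional probability at least $1-\delta/(S+1)$.

If $T_k\ge2$, then $T_k\ge T/(4k^2)$ and $\ln(T_k(S+1)/\delta)\le2\ln(T/\delta)$. So (8) follows from (6), which allows any initial distribution. If $T_k<2$, then $T<4k^2$ and hence $s_k/2\ge G$. In this case (8) follows from Lipschitz continuity.

By a union bound, (8) holds in all stages with probability at least $1-\delta$. Take $u$ to be the minimizer nearest to $x$ and apply Lemma 4.1:
$$F(x^+)-F^*\le\tfrac12\big(F(x)-F^*\big)+\tfrac12\omega_F(s_k)+\beta_k.$$
Unrolling the last $S$ stages gives
$$F(\hat w)-F^*\le2^{-S}GD+\sum_{k=1}^S2^{-k}\big(\omega_F(s_k)+2\beta_k\big).$$
The first bound follows because $2^{-S}\le1/T\le2\varepsilon^2$, $\sum_{k\ge1}k^22^{-k}=6$, and $\omega_F$ is nondecreasing. For the second bound, apply (8) with the nearest minimizer in the first stage and with $u=x$ in every later stage. ∎

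**Corollary 4.3.** *Suppose that $F(w)-F^*\ge\alpha\operatorname{dist}(w,W^*)^\kappa$ on $\mathcal K$, for unknown $\alpha>0$ and $\kappa>1$. With probability at least $1-\delta$,*
$$F(\hat w)-F^*\le C_\kappa\big((G\varepsilon)^\kappa/\alpha\big)^{1/(\kappa-1)}+CGD\varepsilon^2,$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* An $s$-flat point $v$ satisfies $F(v)-F^*\le s\operatorname{dist}(v,W^*)$. Hence $\omega_F(s)\le(s^\kappa/\alpha)^{1/(\kappa-1)}$. The series $\sum_k2^{-k}k^{\kappa/(\kappa-1)}$ converges. ∎

For example, an $\alpha$-strongly convex $F$ forces $\operatorname{diam}\mathcal K\le2G/\alpha$. With $D=\operatorname{diam}\mathcal K$, the error is then $O\big(G^2\tau\ln(T/\delta)/(\alpha T)\big)$, although $\alpha$, $G$ and $\tau$ are all unknown.

## 5. Lower Bounds

The bounds in this section apply to every randomized algorithm, even one that observes the entire functions $f(\cdot;z_t)$. Fix $G$, an integer $\tau\ge1$ and $\delta\le1/25$. Put
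$$\ell_0=\ln\frac1{8\delta}>1,\qquad\varepsilon_0=\sqrt{\tau\ell_0/T},$$
and assume $\varepsilon_0\le1$. If $\delta\le1/T$, then $\varepsilon_0$ and $\varepsilon$ agree up to constants. Call a problem *admissible* if its gradients are bounded by $G$ and its mixing time is at most $\tau$. Both theorems below are proved in Appendix C.

### 5.1. The Leading Term

**Theorem 5.1.** *Let $\mathcal K$ be compact, let $F_0$ be convex with subgradients bounded by $G/2$, and put $s=G\varepsilon_0/40$. There are two admissible problems with objectives $F_i(w)=F_0(w)+a_i^\top w$, where $\|a_i\|\le2s$, for which the following holds. Every algorithm has error at least $\omega_{F_0}(s)/2$, either with probability at least $2\delta$ on the first problem or with probability at least $1/2$ on the second.*

Take $\mathcal K=[0,D]$, $w_1=0$ and $F_0(w)=\max\{sw,\;sR+\frac G2(w-R)\}$. Then $\omega_{F_0}(s)=sR$, and the two objectives constructed in the proof are minimized at $0$ and at $R$. So for $\delta\le1/T$, the term $GR\varepsilon$ is necessary even when all parameters are known.

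The logarithm in the leading term of (7) is also necessary. In the same example, let $R=D$, $\tau\le\sqrt T$ and $\delta=T^{-1/8}$. The first alternative would give expected error at least $\delta sD$ on a problem minimized at $w_1$. For large $T$, this exceeds any constant multiple of $GD\tau\ln T/T$. An algorithm satisfying (7) must therefore have expected error at least $sD/4=\Omega(GD\sqrt{\tau\ln T/T})$ on the second problem.

Theorem 5.1 also shows that the modulus in Theorem 4.2 is the right one. Suppose that $F_0$ has a unique minimizer. Every $t$-flat point of $F_i$ is $(t+2s)$-flat for $F_0$, so $\omega_{F_i}(t)\le2\omega_{F_0}(t+2s)$. If $\delta\le1/T$ and $\omega_{F_0}(2t)\le A\,\omega_{F_0}(t)$ for all $t$, the two theorems match up to a factor depending only on $A$ and the additive term $O(GD\varepsilon^2)$.

### 5.2. The Diameter Term

**Theorem 5.2.** *Let $\mathcal K=[0,D]$, $w_1=0$ and $0<\lambda<G\varepsilon_0^2/4$. Suppose that an algorithm has error at most $\lambda D/2$, with probability at least $1/2$, when every sampled loss equals $w\mapsto-\lambda w$. Then there is an admissible problem minimized at $w_1$ on which, with probability at least $3\delta$, its error is at least*
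$$\big(G\varepsilon_0^2/4-\lambda\big)\,D/2.$$

This mirrors the trade-off in $\lambda$ in Theorem 3.3. Let $\delta\le1/T$ and $\lambda=G\varepsilon_0^2/8$, and consider any algorithm with a guarantee of the form (6).

- **Neither $G$ nor $\tau$ is known.** The noiseless problem has gradient bound $\lambda$ and mixing time $1$. The hypothesis therefore holds once $T/\ln(T/\delta)$ exceeds a constant, and the term $GD\varepsilon^2$ is necessary for every $\tau$.
- **Only $G$ is known.** The hypothesis holds once $\tau$ exceeds a constant multiple of $\sqrt{T/\ln(T/\delta)}$. The threshold in Corollary 3.5 is thus of the right order when $I$ is at most polynomial in $T$.

If both $G$ and $\tau$ are known, Theorem 3.3 with $\lambda=C_0G\varepsilon_p^2$ removes the diameter term. Its cost is a constant factor in the worst-case leading term whenever $\varepsilon_p\le1$.

## 6. Conclusion

For convex problems with Markovian data, the diameter in the leading term can be replaced by the distance to the optimum, or by a local modulus of the objective, without knowing the mixing time. The diameter remains in a term of order $\tau\ln(T/\delta)/T$, and we have identified when this term is unavoidable. The distance bound is tight up to constants for $\delta\le1/T$, while logarithmic gaps remain at constant confidence. Our constants are large and have not been optimized. Since validation relies on convexity, we make no claims about non-convex problems or TD learning.

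## A. Sums of Markovian Samples

Let $y_1,y_2,\dots$ be a $\theta$-mixing chain with kernel $P$, stationary distribution $\mu$ and arbitrary initial distribution. For any $n\ge1$ and functions $h_1,\dots,h_n:\Omega\to[-H,H]$, define
$$X=\sum_{i=1}^n\big(h_i(y_i)-\mu(h_i)\big),\qquad B=10H\theta,\qquad\nu=\lceil n/\theta\rceil.$$
We assume $H>0$, since otherwise $X=0$. The first lemma is standard (see Paulin, 2015). We include its proof because the second lemma uses the same martingale.

**Lemma A.1.** *We have $|\mathbb EX|\le4H\theta$ and $\operatorname{Var}X\le\nu B^2$. For all real $\gamma$, we have $\mathbb Ee^{\gamma(X-\mathbb EX)}\le e^{\gamma^2\nu B^2/2}$.*

*Proof.* Put $\bar h_i=h_i-\mu(h_i)$ for $i\le n$, and $\bar h_i=0$ for $i>n$. Let $\mathcal G_k=\sigma(y_1,\dots,y_{k\theta})$, with $\mathcal G_0$ trivial. Set $\psi_0=\mathbb EX$, and for $k\ge1$ set
$$\psi_k=\mathbb E\Big[\sum_{i>k\theta}\bar h_i(y_i)\,\Big|\,\mathcal G_k\Big]=\sum_{i>k\theta}P^{i-k\theta}\bar h_i(y_{k\theta}).$$
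By (3) and $\sum_{t\ge0}2^{-\lfloor t/\theta\rfloor}=2\theta$, we have $|\psi_k|\le4H\theta$ for all $k\ge0$. The variables
$$\xi_k=\sum_{i=(k-1)\theta+1}^{k\theta}\bar h_i(y_i)+\psi_k-\psi_{k-1},\qquad k=1,\dots,\nu,$$
are martingale differences for $(\mathcal G_k)$. They satisfy $|\xi_k|\le B$ and sum to $X-\mathbb EX$. Orthogonality gives the variance bound, and Hoeffding's lemma gives the exponential bound. ∎

The threshold in the next lemma does not grow with $n$. This is the source of the term $\theta/n$ in Lemma 3.1.

**Lemma A.2 (Small deviations).** $\mathbb P(X\ge-44H\theta)\ge1/36$.

*Proof.* Let $M_k=\sum_{j\le k}\xi_j$, $M=M_\nu$ and $\sigma^2=\mathbb EM^2$. Since $X\ge M-4H\theta$, it suffices to show that $\mathbb P(M\ge-4B)\ge1/36$.

*Step 1: the conditional variance.* Put $v_k=\mathbb E[\xi_k^2\mid\mathcal G_{k-1}]$ and $V=\sum_kv_k$, so that $\mathbb EV=\sigma^2$. The variable $v_1$ is constant. For $k\ge2$, the Markov property shows that $v_k$ is a function of $y_{(k-1)\theta}$ with values in $[0,B^2]$. By (3), for $2\le k\le l$,
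$$\big|\mathbb E[v_l\mid\mathcal G_{k-1}]-\mathbb Ev_l\big|\le2^{k-l}B^2.$$
Since $v_k$ is nonnegative and $\mathcal G_{k-1}$-measurable, $\operatorname{Cov}(v_k,v_l)\le2^{k-l}B^2\,\mathbb Ev_k$. This also holds for $k=1$, where the covariance vanishes. Summing over all pairs gives
$$\operatorname{Var}V\le3B^2\sigma^2.$$

*Step 2: the fourth moment.* Expand $(M_{k-1}+\xi_k)^4$, and use $\mathbb E[\xi_k\mid\mathcal G_{k-1}]=0$ and $|\xi_k|\le B$:
$$\mathbb E[M_k^4-M_{k-1}^4]\le\mathbb E\big[(6M_{k-1}^2+4B|M_{k-1}|+B^2)v_k\big]\le\mathbb E\big[(7M_{k-1}^2+5B^2)v_k\big].$$
Because $M_{k-1}^2\le\mathbb E[M^2\mid\mathcal G_{k-1}]$, we have $\mathbb E[M_{k-1}^2v_k]\le\mathbb E[M^2v_k]$. Sum over $k$, and bound $\operatorname{Cov}(M^2,V)$ by Cauchy–Schwarz and Step 1:
$$\mathbb EM^4\le7\,\mathbb E[M^2V]+5B^2\sigma^2\le7\sigma^4+7\sqrt3\,B\sigma\sqrt{\mathbb EM^4}+5B^2\sigma^2.$$

*Step 3: two cases.* If $\sigma\le20B$, Cantelli's inequality gives
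$$\mathbb P(M\ge-4B)\ge\frac{16B^2}{\sigma^2+16B^2}\ge\frac1{26}.$$
If $\sigma>20B$, then $x=\sqrt{\mathbb EM^4}/\sigma^2$ satisfies $x^2\le7.02+0.61x$, so $x\le3$. Hölder's inequality gives $\mathbb E|M|\ge\sigma^3/\sqrt{\mathbb EM^4}\ge\sigma/3$. As $M$ is centered,
$$\sigma/3\le\mathbb E|M|=2\,\mathbb E[M\mathbf 1_{M>0}]\le2\sigma\sqrt{\mathbb P(M>0)}.$$
Therefore $\mathbb P(M>0)\ge1/36$. ∎

## B. Proof of Theorem 3.3

We use the regret bound of AdaGrad-Norm (Orabona, 2019, Theorem 4.14). On a closed convex set of diameter at most $D'$, projected steps of size $D'/\sqrt{2\sum_{k\le t}\|g_k\|^2}$ satisfy
$$\sum_tg_t^\top(x_t-u)\le D'\sqrt{2\textstyle\sum_t\|g_t\|^2}$$
for arbitrary vectors $g_t$ and every $u$ in the set.

*Proof of Lemma 3.2.* If $N<4\theta\ell$, every point of $\mathcal K_r$ satisfies the claim, since its error is at most $2G_rr$. Otherwise, let $b$ be the power of two in $[\theta\ell,2\theta\ell)$. Then $2b\le N$, so $b\in\mathcal B$ and $L\ge N/(4b)\ge N/(8\theta\ell)$.

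Let $u$ minimize $F$ over $\mathcal K_r$. Put $H=2G_rr$ and $Y_t=(\nabla F(x_t)-g_t)^\top(x_t-u)$. Convexity and the regret bound with $D'=2r$ give
$$F(x_{r,b})-F(u)\le\frac{\sqrt2\,H}{\sqrt L}+\frac1L\sum_{t=1}^LY_t.$$

Let $\mathbb E_{t-1}$ denote expectation given the stream samples of the first $t-1$ rounds. Each sample used in $g_t$ comes at least $b$ steps after the first sample of round $t$. By (3) and $\ell\ge\ln T$,
$$|\mathbb E_{t-1}Y_t|\le2H\,2^{-\ell}\le2H/\sqrt T\le2H/\sqrt L.$$

Under the same conditioning, $bY_t$ is a sum of length $b$ as in Lemma A.1, with $h_i=-\nabla f(x_t;\cdot)^\top(x_t-u)$. Hence $Y_t-\mathbb E_{t-1}Y_t$ is conditionally sub-Gaussian with variance proxy
$$\lceil b/\theta\rceil\,(10H\theta)^2/b^2\le200H^2\theta/b\le200H^2/\ell.$$
By the Chernoff bound, $\sum_t(Y_t-\mathbb E_{t-1}Y_t)\le20H\sqrt L$ with probability at least $1-e^{-\ell}$. On this event,
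$$F(x_{r,b})-F(u)\le24H/\sqrt L\le136\,G_rr\sqrt{\theta\ell/N}.\qquad∎$$

*Proof of Theorem 3.3.* Take $C_0=2\cdot10^5$. If $n=0$, then $T<864p\ell$, so $\varepsilon_p>1/30$. The output $w_1$ has error at most $G_rr$ on $\mathcal K_r$, and the claim follows.

Now let $n\ge1$. We have $N\ge T/(4p)$, $n\ge N/(864\ell)$ and $\theta\le(\tau+p)/p$. Therefore
$$\theta\ell/N\le4\varepsilon_p^2,\qquad\theta/n\le3456\,\varepsilon_p^2\le(59\varepsilon_p)^2.$$
Apply Lemma 3.1 to all $m$ candidates and Lemma 3.2 to all radii. The total failure probability is at most $3me^{-\ell}\le\delta$. This union bound needs no independence between streams.

Work on the event that all these bounds hold, and fix $r\in\mathcal R$. Let $x$ be the candidate given by Lemma 3.2, so that $F(x)-\min_{\mathcal K_r}F\le272\,G_rr\varepsilon_p$. Let $U$ and $\hat U$ be the scores of $x$ and $\hat w$. Then
$$\begin{aligned}
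F(\hat w)-F(w_1)&\le\hat U+C_0G\varepsilon_p^2\,\|\hat w-w_1\|\\
&\le U+\lambda\|x-w_1\|+(C_0G\varepsilon_p^2-\lambda)\,\|\hat w-w_1\|\\
&\le F(x)-F(w_1)+(176\cdot59\,G_r\varepsilon_p+\lambda)\,r+(C_0G\varepsilon_p^2-\lambda)_+D.
\end{aligned}$$
The first line uses the lower bound in Lemma 3.1 and $44\cdot3456\le C_0$. The second uses the selection rule. The third uses the upper bound in Lemma 3.1, together with $\|x-w_1\|\le r$ and $\|\hat w-w_1\|\le D$. Since $272+176\cdot59\le C_0$, the theorem follows. ∎

## C. Proofs of Theorems 5.1 and 5.2

Both proofs use the following *lazy chain*. It starts from $\mu$. At each step, it redraws its state from $\mu$ with probability $q=\min\{1,2/\tau\}$, and otherwise keeps it. Since $(1-q)^\tau\le e^{-2}<1/4$, its mixing time is at most $\tau$.

*Proof of Theorem 5.1.* Let $v$ be an $s$-flat point of $F_0$ at maximal distance $\rho$ from the minimizers, and let $g$ be the vector witnessing its flatness. We may assume $\rho>0$. Let $v_1$ be the minimizer nearest to $v$, and put
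$$u=(v-v_1)/\rho,\qquad a_1=su,\qquad a_2=-g-su.$$
For every $w\in\mathcal K$,
$$F_1(w)-F_1(v_1)\ge s\,u^\top(w-v_1),\qquad F_2(w)-F_2(v)\ge s\,u^\top(v-w).$$
Let $\mathcal E=\{u^\top(\hat w-v_1)\ge\rho/2\}$. On $\mathcal E$, the error for $F_1$ is at least $s\rho/2=\omega_{F_0}(s)/2$. On its complement, the same holds for $F_2$.

Put $\beta=\varepsilon_0/5=8s/G$ and $\Omega=\{-1,1\}$, and define
$$f(w;z)=F_0(w)+\Big(\frac{a_1+a_2}2+z\,\frac{a_1-a_2}{2\beta}\Big)^\top w.$$
Its gradients have norm at most $G/2+2s+2s/\beta\le G$. The lazy chains with stationary means $\beta$ and $-\beta$ give the objectives $F_1$ and $F_2$. Denote the corresponding laws by $\mathbb P_1$ and $\mathbb P_2$.

The redraw times have the same distribution in both problems. The expected number of draws is $1+q(T-1)\le3T/\tau$, where we used $\tau\le T$. Each draw contributes relative entropy $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$. Revealing the redraw times and applying data processing gives
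$$\mathbb P_2(\mathcal E)\ln\frac1{\mathbb P_1(\mathcal E)}-\ln2\le\mathrm{KL}(\mathbb P_2\,\|\,\mathbb P_1)\le\frac{12\beta^2T}{\tau}\le\frac{\ell_0}2.$$
If $\mathbb P_2(\mathcal E)<1/2$, the second alternative of the theorem holds. Otherwise $\mathbb P_1(\mathcal E)\ge e^{-\ell_0}/4=2\delta$, and the first holds. ∎

*Proof of Theorem 5.2.* Let $\Omega=\{0,1\}$, with $f(w;0)=-\lambda w$ and $f(w;1)=Gw$. Use the lazy chain with $\mu(1)=\zeta:=\varepsilon_0^2/4\le1/4$. The objective is linear with slope at least $\zeta G-\lambda>0$, so it is minimized at $w_1=0$.

The chain stays in state $0$ for all $T$ samples with probability
$$(1-\zeta)(1-q\zeta)^{T-1}\ge\tfrac34e^{-2q\zeta T}\ge\tfrac34e^{-\ell_0}=6\delta.$$
On this event, the algorithm sees exactly the noiseless problem of the hypothesis. It therefore returns $\hat w\ge D/2$ with conditional probability at least $1/2$. Such an output has error at least $(\zeta G-\lambda)D/2$. ∎
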